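\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{}
\renewcommand{\theassumption}{A\arabic{assumption}}

\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\p}{\mathsf{p}}
\newcommand{\A}{{\underline A}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\Y}[2]{Y_{S_{#1}}^{(#2)}}

\title{A short proof and a correction of the path-specific sharp null
  theorem under intermediate confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

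\begin{abstract}
  D\'iaz introduced path-specific contrasts that are identified despite
  treatment-induced confounding. His main theorem states that each
  contrast vanishes when no individual is affected through its path. We
  show that this statement is false: with a three-valued confounder and
  full overlap, one contrast can be nonzero although treatment affects
  nobody's outcome through any path. We then give a short proof of a
  corrected theorem. For three of the four paths the claim holds under
  the original identification assumptions. For a discrete confounder it
  holds for all four under an inequality on the observed distribution,
  which is automatic for a binary confounder and which we prove to be
  necessary. The same argument gives the original identification
  theorem, at full strength, in one step.
\end{abstract}

\section{Introduction}

A common cause $Z$ of a mediator $M$ and an outcome $Y$ may itself
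respond to the treatment $A$. Natural effects through $M$ are then not
identified \citep{avin}. Replacing the mediator by a random draw restores
identification \citep{vvr}, but \citet{miles} showed that the resulting
effect can be nonzero when no individual has a mediated effect.
\citet{diaz} proposed to draw $Z$ instead. His Theorem~3 asserts that the
four contrasts so obtained satisfy a \textit{path-specific sharp null
  criterion}.\footnote{Statements and numbering refer to the version of
  arXiv:2205.08000 dated April 2023. We have not compared them with the
  journal text or with that of \citet{vo}.} Later work on these
contrasts, now called recanting twin effects \citep{vo}, cites this
property as a reason to use them \citep{liu,le}.

Our aim is a simpler proof of that theorem. We do not prove it at its
stated strength, because at that strength it is false
(Example~\ref{ex:counter}). We prove it for the paths $A\to Y$ and
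$A\to M\to Y$ as stated, and for $A\to Z\to Y$ under the overlap that
identification already requires. For discrete $Z$ we prove it for all
four paths, and for every distribution of covariates, treatment and
confounder for which it is true. The original argument partitions the
space of errors by a three-part auxiliary lemma and then treats seven
cases. Ours needs no partition. Its main step is that the null hypothesis
removes one argument from a certain function of two values of $Z$, after
which the contrast vanishes because two probability vectors have the same
sum.

The closest earlier work is that of \citet{levis}. They observe that a
natural and a drawn value of $Z$ may form a pair that no individual
possesses, and they give an example in which the natural and randomized
effects have opposite signs. The sharp null does not hold in that
example. They also announce a parallel study of these contrasts, which we
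have not seen and which may overlap with ours. Our function $K$ below is
their transport cost, written for distribution functions; such
representations go back to \citet{avin} and \citet{miles17}. \citet{liu}
note that two functionals cover all the identification formulas. From
\citet{miles} we take the distinction between a sharp and a sharper null,
and the device of mixing types of individuals in a counterexample.

We set up the model in \S\ref{sec:model}, and state the counterexample
and the theorems in \S\ref{sec:path}. The average treatment effect is
treated in \S\ref{sec:ate} and practical consequences in
\S\ref{sec:disc}. Complete proofs are in the appendix.

\section{Notation and causal model}\label{sec:model}

The observed variables $(W,A,Z,M,Y)$ take values in Borel subsets of
Euclidean spaces, with $W$ the baseline covariates.

\begin{assumption}[Structural model]\label{ass:scm}
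  For measurable functions $f$,
  \begin{gather*}
    W=f_W(U_W),\quad A=f_A(W,U_A),\quad Z=f_Z(A,W,U_Z),\\
    M=f_M(Z,A,W,U_M),\quad Y=f_Y(M,Z,A,W,U_Y),
  \end{gather*}
  and $U_A,U_Z,U_M,U_Y$ are mutually independent given $W$.
\end{assumption}

This is the model of \citet{diaz},\footnote{His display (1) prints $U_A$
  in $f_Z$. His Definition~1 and \S5 use $U_Z$, as we do.} who writes the
independence as $U_A\indep(U_Z,U_M,U_Y)\mid W$,
$U_Z\indep(U_M,U_Y)\mid A,W$, and $U_M\indep U_Y\mid A,Z,W$. The first
condition lets us drop $A$ from the second, and the two together let us
drop $(A,Z)$ from the third. The converse is immediate. For
identification he also assumes overlap. Imposed at every treatment value,
his assumption reads as follows.

\begin{assumption}[Overlap]\label{ass:overlap}
  Among the values of $(a,z)$ that are possible given $W=w$, the set
  where the density $\p(\cdot\mid a,w)$ of $Z$ is positive does not
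  depend on $a$, and the set where the density $\p(\cdot\mid a,z,w)$ of
  $M$ is positive does not depend on $(a,z)$.
\end{assumption}

Write $Z(a)=f_Z(a,W,U_Z)$, $M(a,z)=f_M(z,a,W,U_M)$ and
$Y(a,z,m)=f_Y(m,z,a,W,U_Y)$. When $w$ is fixed, $\p_a$ denotes the law of
$Z(a)$ given $W=w$, which is a version of the law of $Z$ given $A=a$ and
$W=w$. Using fresh randomness, draw $\A$ from the law of $A$ given $W$.
Then, given $(W,A,\A)=(w,a,a')$, draw $Z_A$ from $\p_a$ and $Z_\A$ from
$\p_{a'}$. Thus $Z_\A$ has the law of $Z$ given $W$, and is tied to $\A$
as in the original identification formulas.

\section{Path analysis and the sharp null criterion}\label{sec:path}

The four paths are
\[P_1:A\to Y,\quad P_2:A\to Z\to Y,\quad P_3:A\to Z\to M\to Y,\quad
  P_4:A\to M\to Y.\]

\begin{definition}[No influence through a path]
  Let $N(a_1,a_2,a_3,a_4)=Y(a_1,Z(a_2),M(a_4,Z(a_3)))$. The hypothesis
  $H_j$ states that, almost surely, the function $N$ does not depend on
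  $a_j$, whatever its other arguments.
\end{definition}

Table~\ref{tab:ctf} lists the two counterfactual outcomes that
\citet{diaz} compares for each path. For $P_2$ he uses $\Y21$ in his
Theorem~4 and $\Y22$ in his Definition~6. The choice is immaterial, since
by (\ref{eq:K}) below these have the same law jointly with $A$.

\begin{table}[htb]
  \centering
  \renewcommand{\arraystretch}{1.35}
  \begin{tabular}{c|l|c|c}\hline
    Path & Outcomes compared & $(b,c)$ & $\Gamma$\\\hline
    $P_1$ & $\Y00=Y(A,Z(A),M(A,Z(A)))$ & $(a,a)$ & $\mathrm{diag}(\p_a)$\\
          & $\Y10=Y(\A,Z(A),M(A,Z(A)))$ & $(a',a)$ & $\mathrm{diag}(\p_a)$\\\hline
    $P_2$ & $\Y11=Y(\A,Z(A),M(A,Z_A))$ & $(a',a)$ & $\p_a\otimes\p_a$\\
          & $\Y21=Y(\A,Z(\A),M(A,Z_A))$ & $(a',a)$ & $\p_{a'}\otimes\p_a$\\\hline
    $P_3$ & $\Y22=Y(\A,Z_\A,M(A,Z(A)))$ & $(a',a)$ & $\p_{a'}\otimes\p_a$\\
          & $\Y32=Y(\A,Z_\A,M(A,Z(\A)))$ & $(a',a)$ & $\p_{a'}\otimes\p_{a'}$\\\hline
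    $P_4$ & $\Y30=Y(\A,Z(\A),M(A,Z(\A)))$ & $(a',a)$ & $\mathrm{diag}(\p_{a'})$\\
          & $\Y40=Y(\A,Z(\A),M(\A,Z(\A)))$ & $(a',a')$ & $\mathrm{diag}(\p_{a'})$\\\hline
  \end{tabular}
  \caption{Given $(W,A,\A)=(w,a,a')$, each outcome has the form
    $Y(b,V,M(c,V'))$ with $(V,V')\sim\Gamma$. Here $\mathrm{diag}(\p)$
    is the law of $(V,V)$ for $V\sim\p$.}
  \label{tab:ctf}
\end{table}

\begin{definition}[Path-specific sharp null criterion]
  A contrast for $P_j$ is any functional $D$, with $D(\F,\F)=0$, applied
  to the joint laws with $A$ of the two outcomes listed for $P_j$. The
  \textit{criterion holds for} $P_j$ if $H_j$ implies that every such
  contrast is zero, that is, that the two laws are equal.
\end{definition}

Theorem~3 of \citet{diaz} claims that under \ref{ass:scm} the criterion
holds for all four paths.

\begin{example}[A nonzero contrast with no influence]\label{ex:counter}
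  Let $W$ be constant. Let $A$, $U_Z$ and $U_M$ be independent, with $A$
  uniform on $\{0,1\}$, $U_Z$ uniform on $\{0,1,2,\ast\}$ and $U_M$
  standard normal. Put
  \[Z(a)=\begin{cases}a&\text{if }U_Z=\ast,\\ U_Z&\text{otherwise,}\end{cases}
    \qquad M(a,z)=\one\{z=1\}+U_M,\qquad Y(a,z,m)=m\one\{z=2\}.\]
  Both \ref{ass:scm} and \ref{ass:overlap} hold. We have
  $N(a_1,a_2,a_3,a_4)=U_M\one\{U_Z=2\}$, so $H_1,\dots,H_4$ all hold. Yet
  \[\Y22-\Y32=\one\{Z_\A=2\}\,\one\{U_Z=\ast\}\,(A-\A).\]
  The two indicators have mean $1/4$ and are independent of each other
  and of $(A,\A)$. The covariance contrast for $P_3$ is therefore
  \[\theta_{P_3}=\mathsf{Cov}\bigl(A,\Y22-\Y32\bigr)=1/64.\]
  The value is the same if $Z_\A$ is drawn independently of $\A$.
\end{example}

\begin{remark}
  The original proof for $P_3$ considers individuals for whom
  $Y(a_1,Z(a_2),m)$ does not depend on $m$. It then uses this invariance
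  with $Z(a_2)$ replaced by the random draw. In the example, individuals
  with $U_Z=\ast$ have the invariance at their own values $0$ and $1$,
  but not at the drawn value $2$.
\end{remark}

The example works because no individual can reach both level $1$ and
level $2$. The next condition excludes this. Call a level $z$
\textit{responsive} at $w$ if $\p(z\mid A,w)$ is not almost surely
constant given $W=w$. Let $\bar\p(z\mid w)$ be the essential supremum of
$\p(z\mid A,w)$ given $W=w$. If $A$ has finitely many values, this is the
maximum over those that are possible at $w$.

\begin{assumption}[Linked levels]\label{ass:link}
  $Z$ takes countably many values, and for almost every $w$,
  \[\bar\p(z\mid w)+\bar\p(z'\mid w)>1\]
  whenever $z\ne z'$ both have positive probability given $W=w$ and at
  least one of them is responsive at $w$.
\end{assumption}

Every binary $Z$ satisfies \ref{ass:link}: the sum is then one plus the
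difference between the essential supremum and infimum of $\p(1\mid A,w)$.

\begin{theorem}[Sharp null criterion]\label{theo:main}
  Assume \ref{ass:scm}.
  \begin{enumerate}[(a)]
  \item The criterion holds for $P_1$ and $P_4$.
  \item Under \ref{ass:overlap}, it also holds for $P_2$.
  \item Under \ref{ass:link}, and in particular for binary $Z$, it holds
    for all four paths.
  \item If almost every individual has an inactive edge on $P_j$, then
    every contrast for $P_j$ is zero.
  \end{enumerate}
\end{theorem}

In (d), an edge is \textit{inactive} for an individual if the function
$Z(\cdot)$, $M(\cdot,\cdot)$ or $Y(\cdot,\cdot,\cdot)$ at its head ignores
the argument at its tail, for all values of the other arguments. The edge
may differ between individuals. This hypothesis is stronger than $H_j$,
and is the analogue for paths of the sharper null of \citet{miles}.

For discrete $Z$, no weaker condition on the law of $(W,A,Z)$ can replace
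\ref{ass:link} in (c). Nor can overlap be dropped from (b). Both facts
follow from the next result.

\begin{theorem}[Necessity]\label{theo:nec}
  Fix $j\in\{2,3\}$ and a law of $(W,A,Z)$ under which some discrete
  function $h(Z)$, for instance a discrete $Z$ itself, violates
  \ref{ass:link}. Then some model satisfying \ref{ass:scm} and $H_j$ has
  this law and a nonzero contrast for $P_j$. For $j=3$ the model can be
  chosen to satisfy the condition on $M$ in \ref{ass:overlap}.
\end{theorem}

\begin{coro}\label{coro:k}
  Let $A$ take $k$ values, and let $Z$ be arbitrary. If the criterion for
  $P_3$ holds in every model with a given law of $(W,A,Z)$, then in
  almost every stratum of $W$, either $Z$ is independent of $A$ or $Z$
  takes at most $k$ values. For $k=2$ the converse is also true.
\end{coro}

Identification needs no correction. The rows of Table~\ref{tab:ctf} turn
the following formula into the seven formulas of
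\citet[Theorem~6]{diaz}.

\begin{theorem}[Identification]\label{theo:iden}
  Under \ref{ass:scm} and \ref{ass:overlap}, each outcome in
  Table~\ref{tab:ctf} satisfies
  \[\P(\Y jk\le y\mid A=a)=\int\F(y\mid b,z,m,w)\dd\P(m\mid c,z',w)
    \dd\Gamma(z,z')\dd\P(a'\mid w)\dd\P(w\mid a),\]
  where $\F$ is the distribution function of $Y$ given $(A,Z,M,W)$.
\end{theorem}

\section{Extension to the average treatment effect}\label{sec:ate}

Let $A$ be binary with $0<\P(A=1\mid W)<1$, and assume that the means
below exist. The path-specific effect $\psi_{P_j}$ of
\citet[Theorem~7]{diaz} is obtained by taking the mean difference of the
two outcomes for $P_j$ given $(W,A,\A)=(w,1,0)$, and averaging over the
law of $W$. Our proof of Theorem~\ref{theo:main} gives equality of laws
conditionally on $(W,A,\A)$. Each of its four parts therefore also holds
with the conclusion $\psi_{P_j}=0$. The unrestricted claim, which is his
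Theorem~8, fails in Example~\ref{ex:counter}, where $\psi_{P_3}=1/16$.

\section{Discussion}\label{sec:disc}

Under the assumptions needed to identify it, a nonzero contrast for
$P_1$, $P_2$ or $P_4$ shows that some individuals are affected through
that path. The same is true of $P_3$ when $Z$ is binary. In general, a
nonzero contrast for $P_3$ shows that some individuals have all three
edges active, but not that changing their treatment can change their
outcome along the path. Since \ref{ass:link} involves only observed
variables, it can be examined in data. When it fails, the bounds of
\citet{levis} on the natural effect remain available.

In both applications of \citet{diaz} the confounder has more levels than
the treatment, so Corollary~\ref{coro:k} is relevant to them. Their
principal findings concern $P_1$ and $P_4$ and are unaffected. His
decomposition theorems are telescoping identities and are also
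unaffected. We make no claim about his results on monotonicity or
estimation.

\appendix
\section{Proofs}

We condition throughout on $(W,A,\A)=(w,a,a')$, and statements hold for
almost every such triple. The variables $U_Z,U_M,U_Y,Z_A,Z_\A$ are then
independent, and the three errors keep their laws given $W=w$. In each
row of Table~\ref{tab:ctf} the pair $(V,V')$ is independent of
$(U_M,U_Y)$. Hence
\begin{equation}\label{eq:K}
  \P(\Y jk\le y)=\int K_{b,c}\dd\Gamma,\qquad\text{where}\quad
  K_{b,c}(z,z')=\P\{Y(b,z,M(c,z'))\le y\}.
\end{equation}

\subsection{Theorem~\ref{theo:main}}

\begin{proof}
  It suffices to show that the two outcomes have the same conditional
  law.

  (a) The pair for $P_1$ is $N(a,a,a,a)$ and $N(a',a,a,a)$. The pair for
  $P_4$ is $N(a',a',a',a)$ and $N(a',a',a',a')$. These pairs are equal
  under $H_1$ and $H_4$, respectively.

  (b) Condition also on $(U_Z,U_Y,Z_A)$. This fixes the set
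  \[B=\{m:Y(a',Z(a),m)\ne Y(a',Z(a'),m)\}.\]
  By $H_2$, almost surely $M(a',Z(a'))\notin B$, so $B$ is null for the
  mediator law $\P(\cdot\mid a',Z(a'),w)$. By \ref{ass:overlap} it is
  null for $\P(\cdot\mid a,Z_A,w)$, which is the law of $M(a,Z_A)$. Thus
  $\Y11=\Y21$ almost surely.

  (c) Put $K=K_{a',a}$ and $\delta=\p_a-\p_{a'}$. By (\ref{eq:K}), the
  distribution functions compared for $P_2$ and for $P_3$ differ by the
  absolutely convergent sums
  \[\Delta_2=\sum_{z,z'}\delta(z)\,\p_a(z')\,K(z,z'),\qquad
    \Delta_3=\sum_{z,z'}\p_{a'}(z)\,\delta(z')\,K(z,z').\]
  Take a term with $z\ne z'$ and a nonzero coefficient. Assumption
  \ref{ass:link} applies to it and gives treatment values $s,t$ with
  $\p_s(z)+\p_t(z')>1$. So the event $C=\{Z(s)=z,\ Z(t)=z'\}$ has
  positive probability. Almost surely on $C$,
  \[Y(a',z,M(a,z'))=N(a',s,t,a)=
    \begin{cases}
      N(a',t,t,a)=Y(a',z',M(a,z'))&\text{under }H_2,\\
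      N(a',s,s,a)=Y(a',z,M(a,z))&\text{under }H_3.
    \end{cases}\]
  The outer expressions depend only on $(U_M,U_Y)$ and $C$ depends only
  on $U_Z$, so conditioning on $C$ does not change their laws. We may
  therefore replace $K(z,z')$ by $K(z',z')$ in $\Delta_2$ under $H_2$,
  and by $K(z,z)$ in $\Delta_3$ under $H_3$. In each case the sum
  vanishes, because $\sum_z\delta(z)=0$.

  (d) The two outcomes differ only in the treatment value that enters
  $P_j$, and an inactive edge does not pass this difference on.
\end{proof}

\subsection{Theorem~\ref{theo:nec}}

\begin{proof}
  First let $h(Z)=Z$. By countability there are levels $z\ne z'$ and a
  set $G$ with $\P(W\in G)>0$ such that, for $w\in G$, the level $z$ has
  positive probability, $z'$ is responsive, and
  $\bar\p(z\mid w)+\bar\p(z'\mid w)\le1$. A third level exists, since a
  binary $Z$ satisfies \ref{ass:link}. By moving all mass to it on a null
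  set of pairs $(a,w)$, we may assume that
  $\p(v\mid a,w)\le\bar\p(v\mid w)$ for $v\in\{z,z'\}$ and all $(a,w)$.

  We use the classical coupling that attains Fr\'echet's bound. Cut
  $(0,1]$ into half-open intervals of lengths $\p(v\mid a,W)$, with $z$
  first and $z'$ last. Let $Z(a)$ be the level whose interval contains a
  uniform variable $U_Z$. Then $Z(s)=z$ forces $U_Z\le\bar\p(z\mid W)$,
  while $Z(t)=z'$ forces $U_Z>1-\bar\p(z'\mid W)$. So no individual with
  $W\in G$ reaches both levels.

  Let $J$ be a set of pairs $(a,w)$ with $w\in G$, to be chosen below.
  With $U_M$ standard normal, define
  \begin{align*}
    j=2:&\quad M(a,v)=\one\{v=z\},
    &Y(a,v,m)&=m\,\one_J(a,W)\,\one\{v=z'\};\\
    j=3:&\quad M(a,v)=\one\{v=z'\}+U_M,
    &Y(a,v,m)&=m\,\one_J(a,W)\,\one\{v=z\}.
  \end{align*}
  In the first model $N=0$, and in the second
  $N=U_M\one_J(a_1,W)\one\{Z(a_2)=z\}$. Thus $H_j$ holds. The conditional
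  means of the two outcomes for $P_j$ differ by $\one_J(a',w)g_j$, where
  \[g_2=\p_a(z)\,\delta(z'),\qquad g_3=\p_{a'}(z)\,\delta(z').\]
  For $w\in G$, the first factor involves only one of $a,a'$ and is
  positive with positive probability. Given that one, $\delta(z')\ne0$
  with positive probability, because $z'$ is responsive. Hence $g_j$, as
  a function of $(W,A,\A)$, is not almost surely zero on $\{W\in G\}$.
  It therefore has nonzero integral over some rectangle
  $\{A\in I,\ (\A,W)\in J\}$ with $J$ as above. For this $J$ the two
  outcomes have different integrals over $\{A\in I\}$, so their joint
  laws with $A$ differ.

  For general $h$, generate $h(Z(a))$ as above. Then generate $Z(a)$ from
  the law of $Z$ given $(h(Z),A,W)$, using a second independent component
  of $U_Z$. Let $M$ and $Y$ depend on $Z$ through $h(Z)$ as before.
\end{proof}

\subsection{Corollary~\ref{coro:k}}

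\begin{proof}
  Suppose that, on a set of strata of positive probability, $Z$ depends
  on $A$ and is not supported on $k$ points. Take a refining sequence of
  finite partitions that generates the Borel sets. In each such stratum,
  all sufficiently fine discretizations $h(Z)$ inherit both properties.
  So a single $h$ does this on a set of strata of positive probability.

  Fix one of these strata, and consider the levels of $h(Z)$ that have
  positive probability. If one is not responsive, pair it with one that
  is. Otherwise, the pigeonhole principle gives two responsive levels
  whose probabilities are maximized at the same treatment value. In both
  cases the two maxima are attained at a common value, so their sum is at
  most one. Theorem~\ref{theo:nec} now applies.

  For the converse, if $Z$ is independent of $A$ in a stratum, then
  $\p_a=\p_{a'}$ and (\ref{eq:K}) gives equal laws. If $Z$ takes at most
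  two values there, the proof of Theorem~\ref{theo:main}(c) applies.
\end{proof}

\subsection{Theorem~\ref{theo:iden}}

\begin{proof}
  Since $U_M$ and $U_Y$ are independent,
  \[K_{b,c}(z,z')=\int\P\{Y(b,z,m)\le y\}\,\P\{M(c,z')\in\mathrm{d}m\}.\]
  Given $W$, the error $U_Y$ is independent of $(A,Z,M)$ and $U_M$ is
  independent of $(A,Z)$. The two factors are therefore versions of
  $\F(y\mid b,z,m,w)$ and $\P(\mathrm{d}m\mid c,z',w)$. Substitute in
  (\ref{eq:K}) and integrate over $(a',w)$ given $A=a$. By
  \ref{ass:overlap}, the resulting laws of $(b,z,m,w)$ and $(c,z',w)$ are
  absolutely continuous with respect to the observed ones, so the choice
  of versions does not matter.
\end{proof}

\end{document}
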